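# Bumps vs. Shaping: Identifiability of Real Analytic Rewards from a Single Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that learn from demonstrations try to infer what an expert wants from what the expert does. Whether the true reward can be singled out among all rewards that explain the behavior is the basic question of Inverse Reinforcement Learning (IRL). We prove that in almost every environment with continuous states and Gaussian transitions, one deterministic optimal policy identifies a real analytic reward up to scale and shift. It also identifies the discount factor. With continuous actions, any set of states of positive measure suffices, and the only exceptions are rewards whose best immediate payoff is the same in almost every state. With finitely many actions and at least two state dimensions, the decision boundaries suffice if every action is strictly preferred somewhere. The proof shows that generic dynamics have no analytic structure behind which a spurious reward could hide. For maximum entropy experts we also give an explicit and sharp condition: in dimension $n$, it is enough for the dynamics to have $n$ independent ReLU kinks.

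## 1 Introduction

Inverse Reinforcement Learning seeks the reward behind observed behavior. An expert in state $s_t\in\mathbb R^n$ takes action $a_t\in A$ and moves to

$$s_{t+1}=f(s_t,a_t)+e^{\tau(s_t,a_t)/2}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I_n),\tag{1}$$

where the mean $f$ and the log-variance $\tau$ are known. The expert maximizes $\mathbb E\sum_t\gamma^t r(s_t,a_t)$ for an unknown reward $r$ and discount factor $\gamma$. In posing this problem, Russell (1998) asked to what extent $r$ can be recovered uniquely. The question matters because rewards that agree on the demonstrations can prescribe different behavior once the environment changes.

There are three classical obstacles. First, an optimal policy does not reveal how bad the rejected actions are (Ng & Russell, 2000). Second, for any bounded potential $\Phi$, the *shaped* reward

$$r(s,a)+\Phi(s)-\gamma\,\mathbb E[\Phi(s_{t+1})\mid s_t=s,\ a_t=a]\tag{2}$$

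induces the same behavior as $r$ (Ng et al., 1999). Third, a change of $\gamma$ can be absorbed into the reward (Rust, 1994; Magnac & Thesmar, 2002). To our knowledge, it has remained open whether one policy in one environment can overcome all three for a class of rewards that approximates every continuous function of state and action.

We show that it can when rewards are real analytic. Start from any $C^2$ dynamics and add an arbitrarily small random smooth perturbation. With probability one, the resulting environment removes all three obstacles, simultaneously for all rewards and discount factors covered by Theorem 1. The guarantee is one of exact identification, and Section 4.4 explains why it cannot be uniformly stable over the whole class.

Reward networks with tanh, softplus or GELU activations are real analytic, so the result needs no special architecture. We also show that fitting a compact family of such rewards to sampled demonstrations is consistent.

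## 2 Related Work

Identifiability guarantees for IRL generally take one of two approaches. The first collects more behavior. Amin et al. (2017) observe an optimal expert on a sequence of tasks. Cao et al. (2021) and Rolland et al. (2022) recover the reward up to a constant from maximum entropy experts with sufficiently different dynamics or discount factors. Villin et al. (2026) select the dynamics actively. For a single maximum entropy expert and unrestricted rewards, the ambiguity is exactly shaping (Cao et al., 2021; Skalse et al., 2023). Schlaginhaufen & Kamgarpour (2026) extend this to Borel spaces, up to null sets.

The second approach restricts the reward. Fu et al. (2018) take it to depend on the state alone, under deterministic and decomposable dynamics. Magnac & Thesmar (2002) and Geng et al. (2020) fix the reward of an anchor action. Rolland et al. (2022) also treat known linear features, and Abbring & Daljord (2020) constrain the discount factor through exclusion restrictions. These results use the choice probabilities of a randomizing expert. For deterministic experts, inverse optimal control studies structured costs, such as those quadratic in the control (Kalman, 1964; Jean & Maslovskaya, 2019). None of these classes is dense among continuous state-action rewards.

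The closest result to ours is the two-environment theorem of Cao et al. (2021). It applies to finite state spaces and unrestricted rewards, which ours does not. In the analytic setting, Theorem 1 dispenses with the second environment, the choice probabilities and knowledge of the discount factor.

Our proofs borrow from other areas. Manring & Huang (2026) identify nonlinear ICA by contrasting kinks in a density with analyticity of the mixing map. We use their technique of comparing the lowest nonvanishing Taylor coefficient across a kink in Theorem 2. Lemma 2 is a form of Thom's transversality theorem that holds for all analytic submanifolds at once. It relies on the entropy bound of Kolmogorov & Tikhomirov (1959), and its notion of "almost every" follows the idea of prevalence (Hunt et al., 1992).

## 3 Preliminaries

The action set $A$ is either a connected open subset of $\mathbb R^m$, with $m\ge1$, or a finite set with at least two elements.

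**Definition 1** (Real Analytic; Krantz & Parks, 2002). A function is *real analytic* if it equals a convergent power series near every point. An *analytic submanifold* is a set that is locally the graph of a real analytic map, after permuting coordinates. An *analytic set* is the common zero set of finitely many real analytic functions on an open set.

We use two standard facts.

- **(A1)** A real analytic function on a connected analytic manifold that vanishes on a nonempty open subset vanishes identically.
- **(A2)** An analytic set is a countable union of connected analytic submanifolds (Bierstone & Milman, 1988). A given analytic map can be taken to have constant rank on each of them.

The last sentence follows by decomposing the locus where the rank drops and inducting on dimension. We write $\dim$ for Hausdorff dimension. It is stable under countable unions and does not increase under projections.

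**Definition 2** (Model). Let $\theta=(f,\tau)$ be continuous, with values in $\mathbb R^k$, $k=n+1$. For $y=(x,\tau)\in\mathbb R^k$, let $GV(y)=\mathbb E\,V(x+e^{\tau/2}\xi)$. A *model* consists of a real analytic reward $r$ on $\mathbb R^n\times A$ and a discount factor $\gamma\in(0,1)$, whose value function $V$ is measurable, grows at most polynomially, and satisfies

$$V(s)=\sup_a Q(s,a),\qquad Q(s,a)=r(s,a)+w(\theta(s,a)),\qquad w=\gamma\,GV.\tag{3}$$

An action is *optimal* at $s$ if it attains the supremum.

For finite $A$, analyticity refers to each $r(\cdot,a)$. If $\sup_a r(s,a)$ is bounded, then (3) has a unique bounded solution by contraction, and this is the value function. We mark the objects of a second model with a tilde.

**Definition 3** (Identifiability). A model $(r,\gamma)$ is *identifiable from* $E\subseteq\mathbb R^n$ if every model $(\tilde r,\tilde\gamma)$ that shares an optimal action with it at each $s\in E$ satisfies

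$$\tilde r=cr+b\ \text{ for constants } c\ge0,\ b\in\mathbb R,\qquad\text{and}\qquad \tilde\gamma=\gamma\ \text{ if } c>0.$$

Nothing stronger is possible. Scale and shift never affect optimal behavior, and a constant reward ($c=0$) makes every action optimal.

We call $r$ *flat* if $\sup_a r(s,a)$ is almost everywhere constant in $s$.

## 4 Main Result

We first record that the continuation value $w$ is analytic, even though $V$ need not be. Thus $\theta$ is the only non-analytic ingredient of $Q$. Part 3 of the lemma is an analogue of the uniqueness of von Neumann–Morgenstern utility.

**Lemma 1.** *Let $V,\tilde V$ be measurable with at most polynomial growth, and let $u=GV$ and $\tilde u=G\tilde V$.*

1. *$u$ is real analytic, and $\partial_tu=\frac12\Delta_xu$ in the variable $t=e^\tau$.*
2. *If $u(\cdot,\tau)\equiv b$ for one $\tau$, then $V=b$ almost everywhere.*
3. *If $\nabla u\ne0$ and $\nabla\tilde u$ is a multiple of $\nabla u$ at every point of a nonempty open set, then $\tilde u=cu+b$ on $\mathbb R^k$ for constants $c,b$.*

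*Proof.* The integral $(2\pi t)^{-n/2}\int V(s)\exp(-\sum_i(s_i-x_i)^2/2t)\,ds$ converges locally uniformly for $x\in\mathbb C^n$ and $\operatorname{Re}t>0$. It is therefore holomorphic and may be differentiated under the integral sign. This gives part 1.

In part 2, the two-sided Laplace transform of $(V(s)-b)e^{-|s|^2/2t}$ vanishes identically, so this function vanishes almost everywhere.

For part 3, use $u$ as a local coordinate to write $\tilde u=\varphi(u)$ on a small ball. Subtracting the heat equations gives $\varphi''(u)|\nabla_xu|^2=0$. If $\nabla_xu$ vanished on an open set, so would $\partial_tu$, and $u$ would be constant. Hence $\varphi''(u)=0$ on a dense subset of the ball, so $\varphi$ is affine. Now apply (A1). ∎

By part 2 and (3), **$w$ is nonconstant whenever $r$ is not flat.**

Next we state the condition on the environment. For a $C^1$ map $F$ from an open set $\Omega\subseteq\mathbb R^N$ to $\mathbb R^K$, write

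$$jF(z)=(z,F(z),DF(z))\in\mathbb R^D,\qquad D=N+K+KN.$$

For continuous actions we take $F=\theta$ and $N=n+m$. For finite actions we take $F(s)=(\theta(s,a))_{a\in A}$ and $N=n$.

**Assumption 1.** $F$ is $C^1$, and every analytic submanifold $Y\subseteq\mathbb R^D$ of codimension $q$ satisfies

$$\dim\,(jF)^{-1}(Y)\le\max(N-q,0).$$

The assumption says that $q$ independent analytic equations in the dynamics remove $q$ dimensions. It does not involve the reward.

To see that it is typical, fix a smooth bump $\psi$ supported in $(-1,1)^N$ and equal to $1$ on $[-\frac12,\frac12]^N$. Let $L_{l,\nu}:\mathbb R^N\to\mathbb R^K$ be affine maps whose coefficients are all independent and uniform on $[-1,1]$. Define

$$\Xi(z)=\sum_{l\ge1}2^{-l^2}\sum_{\nu\in\mathbb Z^N}\psi(2^lz-\nu)\,L_{l,\nu}(2^lz-\nu).\tag{4}$$

This random field is $C^\infty$, with a deterministic bound on each derivative.

**Lemma 2.** *For every $C^2$ map $F_0:\Omega\to\mathbb R^K$ and every $\kappa>0$, the map $F_0+\kappa\Xi$ satisfies Assumption 1 almost surely.*

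The proof is in Appendix C. It remains to specify where the expert is observed.

**Assumption 2.** One of the following holds.

1. $A$ is open and connected, and $E\subseteq\mathbb R^n$ is not a Lebesgue null set.
2. $A$ is finite, $n\ge2$, $E=\mathbb R^n$, and each action is the unique optimal action of $(r,\gamma)$ at some state.

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, every model $(r,\gamma)$ whose reward is not flat is identifiable from $E$.*

For example, take $A=\mathbb R^m$ and $r(s,a)=r_0(s)-|a|^2$, with $r_0$ bounded, analytic and nonconstant. An optimal action exists at every state. The expert's actions on an arbitrarily small ball then identify $r$ among all analytic state-action rewards, including at actions the expert never takes.

*Proof.* We treat continuous actions here and finite actions in Appendix B. The proof has four steps. Step 1 shows that the expert almost never selects a critical point of $w$. Step 2 extends the agreement of the two first-order conditions from the actual dynamics to an open set of hypothetical dynamics. This determines the reward up to a scale and a function of the state. Step 3 fixes the sign of the scale. Step 4 identifies the discount factor and removes the function of the state.

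Let $\pi(s)$ be a shared optimal action for $s\in E$, and put

$$\iota(s,a)=\big(s,a,\theta(s,a),D_a\theta(s,a)\big)\in\mathcal J=\mathbb R^n\times A\times\mathbb R^k\times\mathbb R^{k\times m}.$$

The bound of Assumption 1 holds for $\iota$, since we may leave the coordinates $D_s\theta$ unconstrained. Call a subset of $\mathcal J$ *thin* if it lies in a countable union of analytic submanifolds of codimension at least $m+1$. The preimage of a thin set has dimension at most $n-1$. Therefore

$$T\text{ thin}\quad\Longrightarrow\quad\{s:\iota(s,a)\in T\text{ for some }a\}\text{ is null.}\tag{5}$$

**Step 1.** For almost every $s\in E$ we have $\nabla w(\theta(s,\pi(s)))\ne0$. Otherwise the heat equation would let the expert improve the continuation value at no immediate cost. Appendix A gives the details.

**Step 2.** Consider

$$X=\{(s,a,y,J)\in\mathcal J:\ \nabla w(y)\ne0,\ \ \nabla_ar(s,a)+J^{\top}\nabla w(y)=0\}.$$

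When $\nabla w(y)\neq0$, the map $J\mapsto J^\top\nabla w(y)$ is onto $\mathbb R^m$. Hence $X$ is an analytic submanifold of codimension $m$, and its projection to $(s,a,y)$ is an open map. By (A2), an analytic subset of $X$ with empty interior in $X$ is thin.

Let $\tilde X\subseteq X$ be the subset on which also

$$\nabla_a\tilde r(s,a)+J^\top\nabla\tilde w(y)=0.\tag{6}$$

By optimality and Step 1, $\iota(s,\pi(s))\in\tilde X$ for almost every $s\in E$. By (5), $\tilde X$ is not thin. So it contains a nonempty open subset $O$ of $X$.

Take $(s,a,y,J)\in O$ and $\zeta\perp\nabla w(y)$. Adding a small multiple of $\zeta$ to the first column of $J$ keeps the point in $O$. Equation (6) then gives $\zeta\perp\nabla\tilde w(y)$. Thus $\nabla\tilde w$ is a multiple of $\nabla w$ on an open set, and Lemma 1 gives $\tilde w=cw+b_0$.

Substituting into (6) shows that $\nabla_a\tilde r=c\nabla_ar$ on an open set, and hence everywhere. Since $A$ is connected, there is an analytic function $h$ such that

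$$\tilde w=cw+b_0,\qquad\tilde r=cr+h(s),\qquad\tilde Q=cQ+h(s)+b_0.\tag{7}$$

**Step 3.** Suppose $c<0$. Then $\pi(s)$ both maximizes and minimizes $Q(s,\cdot)$, so $Q(s,\cdot)$ is constant for $s\in E$. By Step 1, for almost every $s\in E$ we then have $\iota(s,a)\in X$ for all $a$ near $\pi(s)$. By Fubini's theorem, $\iota^{-1}(X)$ has positive measure in $\mathbb R^{n+m}$. But Assumption 1 bounds its dimension by $n$. Hence $c\ge0$.

**Step 4.** Taking suprema in (7) gives $\tilde V=cV+h+b_0$. Lemma 1 applied to $\tilde w-cw$ gives $\tilde\gamma\tilde V=c\gamma V+b_0$ almost everywhere. Together these give

$$h=c\,(\gamma/\tilde\gamma-1)\,V+\text{const}\quad\text{almost everywhere.}\tag{8}$$

Suppose $c(\gamma-\tilde\gamma)\ne0$. Then $V$ agrees almost everywhere with an analytic function $V_0$. So for almost every $s\in E$, the point $\iota(s,\pi(s))$ lies in

$$\{(s,a,y,J)\in X:\ r(s,a)+w(y)=V_0(s)\}.$$

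This set has empty interior in $X$, because the projection to $(s,a,y)$ is open and $w$ is nonconstant. It is therefore thin, which contradicts (5). Hence $c=0$ or $\tilde\gamma=\gamma$. In both cases (8) shows that $h$ is constant. ∎

### 4.1 Finitely Many Kinks

Assumption 1 makes the dynamics non-analytic everywhere. If the expert randomizes, a few visible kinks are enough.

In this subsection $A$ is finite and $\tau$ is constant, so we regard $w$ as a function of $x$ alone. A *maximum entropy model* $(r,\gamma,\alpha)$ has a bounded analytic reward and a temperature $\alpha>0$. The supremum in (3) is replaced by $V=\alpha\log\sum_ae^{Q/\alpha}$, and the policy is $\pi(a\mid s)=e^{(Q(s,a)-V(s))/\alpha}$.

We say that $f$ has a *private kink with direction $v$* if, for some action $a$ and all $s$ near some $s_0$,

$$f(s,a)=x_0+M(s-s_0)+v\max\{\eta^\top(s-s_0),0\},$$

while $f(\cdot,a')$ is analytic near $s_0$ for every $a'\ne a$. We require that $\eta\ne0$, that $M$ is invertible, and that $\beta=\eta^\top M^{-1}v\ne-2$. The last condition excludes exact reflections such as $s\mapsto|s|$.

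**Theorem 2.** *Suppose $f$ is continuous and has $n$ private kinks with linearly independent directions. Let two maximum entropy models have the same policy. If $\sum_ae^{r(s,a)/\alpha}$ is not constant in $s$, then $\tilde\gamma=\gamma$. Whenever $\tilde\gamma=\gamma$, the difference $\tilde r/\tilde\alpha-r/\alpha$ is constant.*

*Proof.* We first prove a claim: if $g$ is analytic on $\mathbb R^n$ and $g(f(\cdot,a))$ is analytic near a private kink, then $\partial_vg\equiv0$.

Use the coordinate $x=x_0+M(s-s_0)$ and write $\ell(x)=\eta^\top(s-s_0)$. The composition equals $g(x)$ on one side of the kink and $g(x+\ell(x)v)$ on the other. By (A1), these two functions coincide everywhere.

As in Manring & Huang (2026), we examine the lowest order term. If $\partial_vg\not\equiv0$, then near $x_0$ we can write $\partial_vg=\ell^p\chi$, where $p\geq0$ and $\chi$ is analytic and not identically zero on $\{\ell=0\}$. Then

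$$0=g(x+\ell(x)v)-g(x)=\ell(x)^{p+1}\int_0^1(1+\beta t)^p\,\chi(x+t\ell(x)v)\,dt.$$

Divide by $\ell^{p+1}$ and let $\ell\to0$. This gives $\chi\cdot\int_0^1(1+\beta t)^pdt=0$ on $\{\ell=0\}$. The integral equals $\frac1{p+1}\sum_{i=0}^p(1+\beta)^i$, which is nonzero for $\beta\ne-2$. This contradiction proves the claim.

Now divide each reward by its temperature, so that $\alpha=\tilde\alpha=1$. Put $g=\tilde w-w$. Equality of the policies means

$$\tilde r(s,a)-r(s,a)+g(f(s,a))=\tilde V(s)-V(s).\tag{9}$$

Subtracting (9) for two actions shows that $g(f(\cdot,a))$ is analytic near each private kink of $a$. By the claim, $g$ is constant. Lemma 1 and continuity then make $\tilde\gamma\tilde V-\gamma V$ constant, and (9) becomes

$$\tilde r-r=(\gamma/\tilde\gamma-1)V+\text{const}.$$

This proves the second assertion.

If $\tilde\gamma\ne\gamma$, the same identity makes $V$ analytic. Then $e^{Q(\cdot,a)}=e^V-\sum_{a'\ne a}e^{Q(\cdot,a')}$ is analytic near each private kink of $a$, and so is $w(f(\cdot,a))$. By the claim, $w$ is constant. Hence $V$ is constant, and so is $\sum_ae^{r(s,a)}$. ∎

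The number $n$ is sharp. Consider the residual ReLU dynamics

$$f(s,a)=s+\sum_{i=1}^Wv_i\max\{\eta_i^\top s+b_{i,a},0\}.$$

For $W\ge n$, Theorem 2 applies for almost all weights. Indeed, the kink hyperplanes are then distinct and the $v_i$ span $\mathbb R^n$. The remaining requirements are $\det M\ne0$ and $\det M+\det(M+v\eta^\top)\ne0$. These are finitely many polynomial conditions, and all of them hold when every $v_i=0$.

For $W<n$, choose $\zeta\ne0$ orthogonal to every $v_i$. Shaping with $\Phi(s)=\cos(\zeta^\top s)$ adds a nonzero multiple of $\cos(\zeta^\top s)$ to the reward. The reward stays analytic and the policy is unchanged.

### 4.2 Reward Networks

Theorem 1 also applies to sampled demonstrations. Consider models $(r_\omega,\gamma_\omega)$, with $\omega$ in a compact metric space and with uniformly bounded rewards. Assume that $\gamma_\omega$ is continuous in $\omega$. Assume also that, for each $s$, the map $\omega\mapsto r_\omega(s,\cdot)$ is continuous in the supremum norm and $\theta(s,\cdot)$ is bounded. The conditions on the rewards hold for tanh networks with bounded weights and a bounded action set.

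**Corollary 1.** *Let $\theta$, $A$ and $(r,\gamma)$ be as in Theorem 1. Draw i.i.d. pairs $(s_i,a_i)$, where $s_i$ has an everywhere positive density and $a_i$ is optimal at $s_i$. Let $\omega_T$ be any parameter under which the first $T$ pairs are optimal. Almost surely, every limit point $\omega$ of $(\omega_T)$ satisfies $r_\omega=cr+b$ with $c\ge0$, and $\gamma_\omega=\gamma$ if $c>0$.*

*Proof.* For fixed $s$, the transition densities of all actions have a common integrable majorant. By dominated convergence and induction, every value iterate started from zero is pointwise continuous in $\omega$. Value iteration converges uniformly in $\omega$, so $Q_\omega(s,a)$ is continuous in $\omega$. Hence all sampled pairs are optimal under any limit point.

The set of pairs that are optimal for both models is closed. Almost surely the sample is dense in the support of its law, so this set contains the support. The models therefore share an optimal action at almost every state. For finite $A$, closedness extends this to every state. Now apply Theorem 1. ∎

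### 4.3 Assumption Tightness

*The dynamics cannot be analytic.* If $\theta$ is analytic, then (2) is analytic for every bounded analytic $\Phi$. The shaping term determines $\Phi$ by contraction. So these terms form an infinite-dimensional space, and they cannot all lie in the span of $r$ and $1$.

*Smooth rewards are not enough.* If $F_0$ is $C^\infty$, then so are the dynamics of Lemma 2. The same shaped rewards are then $C^\infty$, so Theorem 1 fails with "smooth" in place of "analytic".

*Flat rewards must be excluded.* Suppose $\sup_ar$ is bounded and equals $M_0$ almost everywhere. Then (3) is solved with $w\equiv\gamma M_0/(1-\gamma)$, so the expert simply maximizes $r(s,\cdot)$. The reward $e^r$ explains this behavior under every discount factor.

*Unused discrete actions cannot be identified.* If an optimal policy never takes some action, lowering the reward of that action leaves the policy optimal.

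### 4.4 Limitations

Analytic functions approximate continuous shaped rewards uniformly on compact sets. Recovery therefore cannot be uniformly stable over all analytic rewards. This is why Corollary 1 uses a compact family, and it gives no rate. We also assume Gaussian transitions, exactly known dynamics, and an expert who follows the stated model exactly. Finally, Assumption 1 holds almost surely but may be hard to check for a given simulator. The hypothesis of Theorem 2 can be checked directly.

## 5 Conclusion and Future Work

In almost every environment of the form (1), a single optimal policy determines an analytic reward as far as any behavior could, subject to the exceptions in Theorem 1. It determines the discount factor as well. Non-analytic dynamics supply the variation that earlier work obtained from additional environments. The sample complexity of this recovery remains open, as do its extensions to noiseless dynamics and to dynamics that must themselves be estimated.

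## 6 LLM Usage Disclosure

This paper, including its proofs, was written by a large language model.

## 7 Reproducibility Statement

The results are theoretical, and no experiments were run. All assumptions are stated in Sections 3 and 4. The proofs are in Section 4 and Appendices A–C.

## A Main Theorem Continued: Step 1

We decompose the critical sets of $w$ and $r$ into manifolds. We then show that the dynamics cross them transversally at almost every state, and use this to improve the expert's action.

**Critical points of $w$.** For $\zeta\in\mathbb R^n$ and small $\varepsilon$, let $T_\varepsilon$ be the map $(x,t)\mapsto(x+\varepsilon\zeta,\ t-\varepsilon^2)$, where $t=e^\tau$. Expand

$$w(T_\varepsilon y)-w(y)=\sum_{d\ge1}\varepsilon^dP_d(y,\zeta),\qquad P_d(y,\zeta)=\sum_{|\mu|+2i=d}\frac{(-1)^i\zeta^\mu}{\mu!\,i!}\,\partial_x^\mu\partial_t^iw(y).$$

For standard Gaussian $\zeta$, the mean of $P_d(y,\zeta)$ is zero. For odd $d$ this follows by symmetry. For $d=2p$ the mean is $(\frac12\Delta_x-\partial_t)^pw(y)/p!=0$. So if $P_d(y,\cdot)$ is not the zero polynomial, it takes a positive value.

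At each $y$, some $P_d(y,\cdot)$ is nonzero, since otherwise $w$ would be constant on an open set. Call the least such $d$ the *order* of $y$. The critical points of a given order form a relatively open subset of an analytic set. By (A2), $\{\nabla w=0\}$ is a countable union of connected analytic submanifolds $W$, each of constant order and of codimension $e\ge1$. The function $w$ is constant on each $W$.

Given $y_0\in W$ of order $d$, choose $\zeta$ with $P_d(y_0,\zeta)>0$. The lower order terms vanish on all of $W$, so

$$w(T_\varepsilon y)>w(y_0)\quad\text{for all }y\in W\text{ near }y_0\text{ and all small }\varepsilon>0.\tag{10}$$

**Critical points of $r$.** Likewise, $\{\nabla_ar=0\}$ is a countable union of analytic submanifolds $C$ on which the projection to $s$ has constant rank. Those of rank less than $n$ project to null sets, and we discard them. Each remaining $C$ has dimension $n+i$ for some $0\le i\le m$. Its fibers $C_s=\{a:(s,a)\in C\}$ are $i$-dimensional manifolds on which $r(s,\cdot)$ is locally constant.

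**Transversality.** For a pair $C,W$, the set $C\times W\times\mathbb R^{k\times m}$ has codimension $m-i+e$ in $\mathcal J$. At each of its points, $J$ induces a linear map from the tangent space of $C_s$ to the normal space of $W$. Let $B_{C,W}$ be the subset where this map is not onto. We claim that $B_{C,W}$ is thin.

If $e>i$, the codimension is already at least $m+1$. If $e\le i$, represent the induced map in local analytic frames by an $e\times i$ matrix. This matrix depends linearly and surjectively on $J$. Matrices of rank less than $e$ form finitely many analytic submanifolds of codimension at least $i-e+1$. The total codimension is thus at least $(m-i+e)+(i-e+1)=m+1$, as claimed.

**Improving the action.** Remove from $E$ the null sets discarded above and those given by (5) for the countably many $B_{C,W}$. Suppose that a remaining state $s$ has $\nabla w(y_0)=0$, where $y_0=\theta(s,\pi(s))$. Optimality gives $\nabla_ar(s,\pi(s))=0$. Hence $(s,\pi(s))\in C$ and $y_0\in W$ for some pair $C,W$, and the induced map is onto.

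Let $\Gamma$ be a submersion into $\mathbb R^e$ that defines $W$ near $y_0$. By the implicit function theorem, the equation

$$\Gamma\big(T_\varepsilon^{-1}\theta(s,a)\big)=0$$

has solutions $a_\varepsilon\in C_s$ with $a_\varepsilon\to\pi(s)$ as $\varepsilon\to0$. For small $\varepsilon>0$, the action $a_\varepsilon$ has the same immediate reward as $\pi(s)$. By (10), it has a strictly larger continuation value. This contradicts optimality. ∎

## B Main Theorem Continued: Finite Actions

Let $S_a$ be the closed set of states where $a$ is optimal for both models. These sets cover $\mathbb R^n$. Let $O_a$ be the nonempty open set where $a$ is the unique optimal action of $(r,\gamma)$. Join distinct actions $a,a'$ by an edge if $\dim(S_a\cap S_{a'})\ge n-1$.

**The graph is connected.** Split $A$ into two nonempty parts $I$ and $I'$. Choose equal balls inside $O_a$ and $O_{a'}$ for some $a\in I$ and $a'\in I'$. Consider the parallel segments joining corresponding points of the balls. By connectedness, each segment meets

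$$Z=\bigcup_{a\in I,\ a'\in I'}S_a\cap S_{a'}.$$

The projection of $Z$ along the segments therefore contains an $(n-1)$-dimensional ball. So $\dim Z\ge n-1$, and some edge joins $I$ to $I'$.

**Each edge identifies a reward difference.** Fix an edge $a,a'$. On $\mathbb R^n\times\mathbb R^k\times\mathbb R^k$, define

$$H(s,y,y')=r(s,a)-r(s,a')+w(y)-w(y'),$$

and define $\tilde H$ likewise. For $s\in S_a\cap S_{a'}$, the point $(s,\theta(s,a),\theta(s,a'))$ lies in $\{H=\tilde H=0\}$. Since $n\ge2$, we have $n-1>\max(n-2,0)$. By Assumption 1 and (A2), this analytic set contains a connected analytic submanifold $\Sigma$ of codimension at most one. The codimension is exactly one, because $w$ is nonconstant.

The projection of $\Sigma$ to $y$ is a submersion somewhere. Otherwise, the normal to $\Sigma$ would always lie in the $y$ directions, and all $y'$ directions would be tangent. Then $\nabla w(y')=0$ on an open set of $y'$, which is impossible. By (A1), the projection is a submersion on a dense open subset of $\Sigma$. The same holds for the projection to $y'$. As $\{\nabla w\ne0\}$ is open and dense, we may shrink $\Sigma$ so that $\nabla w(y)$ and $\nabla w(y')$ are both nonzero on it.

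Now $\nabla H$ spans the normal to $\Sigma$, so $\nabla\tilde H$ is a multiple of $\nabla H$ there. Since $\nabla w(y')\ne0$, the projection of $\Sigma$ to $(s,y)$ is open. Thus $\nabla\tilde w$ is a multiple of $\nabla w$ on an open set, and Lemma 1 gives $\tilde w=cw+b_0$. The constant $c$ does not depend on the edge, because $w$ is nonconstant.

The function $\tilde H-cH$ depends only on $s$ and vanishes on an open set of states. By (A1),

$$\tilde r(\cdot,a)-cr(\cdot,a)=\tilde r(\cdot,a')-cr(\cdot,a').$$

Connectedness of the graph now yields (7).

**Conclusion.** At a state of $O_a$, the action $a$ is strictly optimal for $Q$ and optimal for $\tilde Q$. Hence $c\ge0$, and (8) follows as before.

Suppose $c(\gamma-\tilde\gamma)\ne0$. Then $V$, which is continuous here, is analytic. The equation $r(s,a)+w(y)=V(s)$ defines an analytic set of positive codimension. This set contains $(s,\theta(s,a))$ for every $s$ in the open set $O_a$, contradicting Assumption 1. So $c=0$ or $\tilde\gamma=\gamma$, and $h$ is constant. ∎

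## C Proof of Lemma 2

Let $F=F_0+\kappa\Xi$. Level $l$ of (4) has exponentially many independent bumps. An analytic submanifold can be specified to the required accuracy with only polynomially many bits in $l$. We show that it can therefore fit only polynomially many of the bumps.

**Reduction to a compact family.** The case $q=0$ is trivial. Fix $q\ge1$, a choice of $D-q$ coordinates, a closed rational cube of half-side $\varrho$ in those coordinates, and an integer $R$. Let $\mathcal Y$ consist of the graphs over this cube of real maps that extend holomorphically, with bound $R$, to the concentric polydisc of radius $2\varrho$. For $q=D$, these graphs are points of a bounded set.

There are countably many such families, and every analytic submanifold of codimension $q$ is a countable union of their members. It therefore suffices to fix $\mathcal Y$ and a closed cube $B\subset\Omega$, and to prove that almost surely

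$$\dim\big(B\cap(jF)^{-1}(Y)\big)\le\max(N-q,0)\qquad\text{for all }Y\in\mathcal Y.$$

Below, $C$ denotes constants independent of $l$ and $Y$.

By Cauchy's estimates, the graphs in $\mathcal Y$ are uniformly Lipschitz. Their $\varepsilon$-neighborhoods thus have volume at most $C\varepsilon^q$ for $\varepsilon\le1$. Truncating Taylor series at degree $O(\log(1/\varepsilon))$ and rounding the coefficients shows that $\mathcal Y$ has an $\varepsilon$-net in Hausdorff distance of size at most $\exp(C\log^{D+1}(1/\varepsilon))$. Put $\varepsilon=2^{-l^3}$ and choose such a net $\mathcal Y_l\subseteq\mathcal Y$. Then

$$|\mathcal Y_l|\le\exp(Cl^{3D+3}).\tag{11}$$

**One submanifold and one cell.** Consider the cells $I_\nu=2^{-l}(\nu+[-\frac12,\frac12]^N)$ that meet $B$. There are at most $C2^{lN}$ of them. For large $l$ they lie in a fixed compact cube in $\Omega$, on which $jF$ has a deterministic Lipschitz constant $\Lambda$.

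Condition on all levels other than $l$. For $z\in I_\nu$, the term $L_{l,\nu}(z')=b+Mz'$ contributes

$$\kappa2^{-l^2}\big(b+M(2^lz-\nu),\ 2^lM\big)$$

to $(F(z),DF(z))$, independently of the other terms. So this pair has a conditional density bounded by $(2^{l^2}/\kappa)^{K+KN}\le C2^{Dl^2}$.

For $Y'\in\mathcal Y_l$, let

$$U_\nu(Y')=\operatorname{vol}\{z\in I_\nu:\ \operatorname{dist}(jF(z),Y')\le(\Lambda+1)\varepsilon\}.$$

By Fubini's theorem, its conditional mean is at most $C_12^{Dl^2}\varepsilon^q$ for a constant $C_1$. Call the cell *bad for $Y'$* if

$$U_\nu(Y')>C_12^{(D+1)l^2}\varepsilon^q.$$

By Markov's inequality, this has conditional probability at most $2^{-l^2}$.

**Few bad cells.** Whether $I_\nu$ is bad depends only on the $L_{l,\nu'}$ with $|\nu'-\nu|_\infty\le1$. These events are therefore conditionally independent within each residue class of $\nu$ modulo $3$. Let $T=l^{3D+4}$. For large $l$, the probability that at least $3^NT$ cells are bad for $Y'$ is at most

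$$3^N\big(C2^{lN}2^{-l^2}\big)^T\le3^N2^{-T}.$$

Multiplied by (11), this is summable in $l$. By the Borel–Cantelli lemma, almost surely, for all large $l$, every $Y'\in\mathcal Y_l$ has fewer than $3^NT$ bad cells.

**Covering the preimage.** On this event, take any $Y\in\mathcal Y$ and let $Z=B\cap(jF)^{-1}(Y)$. Choose $Y'\in\mathcal Y_l$ within distance $\varepsilon$ of $Y$.

In each cell that is not bad for $Y'$, take a maximal $\varepsilon$-separated subset of $Z\cap I_\nu$. The open balls of radius $\varepsilon/2$ around its points are disjoint. Each meets the cell in volume at least $\varepsilon^N/C$, and this volume is counted by $U_\nu(Y')$. Hence $Z\cap I_\nu$ is covered by at most $C2^{(D+1)l^2}\varepsilon^{q-N}$ balls of radius $\varepsilon$.

These balls and the bad cells together cover $Z$. For any $\sigma>\max(N-q,0)$, the sum of the $\sigma$-th powers of their diameters is at most

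$$C\,l^{3D+4}\,2^{-l\sigma}+C\,2^{lN+(D+1)l^2}\,2^{-l^3(\sigma-N+q)}.$$

This tends to zero as $l\to\infty$. Therefore $\dim Z\le\max(N-q,0)$. ∎
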